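# Donsker Classes of Kernels

Claude

*Autonomous unpublished manuscript*

**Summary.** We characterize the central limit theorem (CLT), with normalization $\sqrt n$, for $U$-processes of any order indexed by a countable class of symmetric kernels with square integrable envelope. It holds if and only if the first projections of the kernels are pregaussian and their degree sequences on a random sample shatter only trees of weight $o(\sqrt n)$, in probability. The same weight determines the regular rates slower than $n^{-1/2}$ in the law of large numbers (LLN). An analogous condition characterizes convergence in mean of degenerate multisample processes to Gaussian chaos, when the sample sizes grow independently. For countable classes of hypergraphs on a nonatomic space we identify the only obstruction to the LLN. Already for graphs, trees cannot be replaced by shattered sets in the CLT.

## 1. Introduction

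Let $X_1,X_2,\dots$ be independent observations with law $P$. Many features of $P$ are expectations $P^mf$ of a symmetric function $f$ of $m$ observations, called a kernel. One estimates $P^mf$ by the $U$-statistic $U_nf$, the average of $f$ over all $m$-tuples of distinct observations among the first $n$. Rank correlation, simplicial depth and clustering all require this estimate to be good over a whole class $\mathcal F$ of kernels. We call $\mathcal F$ a Glivenko-Cantelli class if $U_n-P^m$ tends to zero uniformly on $\mathcal F$. We call it a Donsker class if $\sqrt n(U_n-P^m)$ converges in law in $\ell^\infty(\mathcal F)$.

For $m=1$ and classes of sets, Talagrand [16], completing work of Giné and Zinn [5], found what the Donsker property means. The Gaussian limit must exist, and the largest shattered subset of the sample must have size $o(\sqrt n)$. For classes of functions he gave a shattering criterion for the LLN [14] and a geometric criterion for the CLT [15]. Distribution-free bounds through shattering with a margin can be found in [1, 9, 13].

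For $m\ge2$ the basic results are due to Nolan and Pollard [10] and to Arcones and Giné [2]; see also [4]. The LLN is characterized there by a random entropy condition. The CLT is reduced to the Donsker property of the first Hoeffding projection together with the negligibility of the higher ones, and entropy conditions sufficient for this are given. The higher projections are chaos processes, whose size entropy does not determine. We know of no earlier necessary and sufficient condition of the kind found in [16] when $m\geq 2$. The purpose of this paper is to give one.

One must first decide what should be shattered. The traces of the kernels are too large. If $h$ is bounded and centered, the kernels $\sigma(x)h(y)+\sigma(y)h(x)$ satisfy the LLN however rich the class of functions $|\sigma|\le1$ is. The first projections are too small. For the graphs $\{(x,y):x_j=y_j\}$ on $\{0,1\}^{\mathbb N}$ with the uniform measure they are constant, yet the LLN fails. The right object is the set of *degree sequences* of the kernels on a sample, and the right way to shatter it is along a tree.

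Shattered trees come from Littlestone's work on learning [8]. Margins were added in [12], and sums of gaps along branches were used in [3]. Our main tool, Proposition 7, bounds the entropy of a subset of $\mathbb R^n$ in terms of its shattered trees and its random coordinate projections. It borrows from Haussler [6] the idea of predicting all coordinates from a random few. We never have to describe the supremum of a chaos. We show instead that, in the absence of shattering, it can be compared with the same supremum for a smaller sample.

## 2. Notations and Results

Throughout, $(\Omega,\Sigma,P)$ is a probability space and $m\ge1$. The class $\mathcal F$ is a countable class of symmetric measurable functions on $\Omega^m$, and its envelope $F=\sup_{f\in\mathcal F}|f|$ belongs to $L^2(P^m)$. Convergence in law is meant in the sense of Hoffmann-Jørgensen, with a tight limit [20]. We write $A\lesssim B$ for $A\le LB$, where $L$ depends at most on $m$, and $A\asymp B$ if also $B\lesssim A$.

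Let $(X^j_i)_{i\ge1}$, $j\le m$, be independent samples from $P$, with empirical measures $P_n^j$. Put
$$f_n(x)=(\delta_x\otimes P_n^2\otimes\dots\otimes P^m_n)f,\qquad f_\infty(x)=(\delta_x\otimes P^{m-1})f .$$
The class of first projections is $\mathcal F_\infty=\{f_\infty:f\in\mathcal F\}$. It is *pregaussian* if the $P$-Brownian bridge has a tight version in $\ell^\infty(\mathcal F_\infty)$. The *degree set* is
$$D_n=\{(f_n(X_i^1))_{i\le n}:f\in\mathcal F\}\subset\mathbb R^n .$$
When $f$ is the indicator of a graph, $nf_n(X^1_i)$ is the number of neighbours of $X_i^1$ in the second sample.

**Definition 1.** Let $T\subset\mathbb R^n$. Consider a finite binary tree in which each internal node has two children and carries a label $(i,\alpha,\alpha')$, with $i\le n$ and $\alpha<\alpha'$. Call $\alpha'-\alpha$ the gap of the node. The tree is *shattered* by $T$ if one can attach to each leaf a point $t\in T$ such that $t_i\le\alpha$ whenever the path to the leaf turns left at a node $(i,\alpha,\alpha')$, and $t_i\ge\alpha'$ whenever it turns right. The *weight* of the tree is the smallest sum of gaps along a path from the root to a leaf. We denote by $\Lambda(T)$ the supremum of the weights of the shattered trees.

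We also need a substitute for the logarithm of the number of traces. Let $B(t,\tau)$ be the closed ball for the supremum norm, and set
$$H(T)=\sup_{T'}\ \inf_\nu\ \max_{t\in T'}\int_0^\infty\ln\frac1{\nu(B(t,\tau))}\,d\tau ,$$
where $T'$ runs over the finite subsets of $T$ and $\nu$ over the probabilities on $T'$. If $T\subset\{0,1\}^n$, then $H(T)=\ln\operatorname{card}T$, and $\Lambda(T)$ lies between the Vapnik-Chervonenkis dimension of $T$ and $\log_2\operatorname{card}T$.

**Theorem 2.** *The following are equivalent.*

(I) *$\mathcal F$ is a Donsker class.*

(II) *$\mathcal F_\infty$ is pregaussian and $\Lambda(D_n)/\sqrt n\to0$ in probability.*

(III) *$\mathcal F_\infty$ is pregaussian and $H(D_n)/\sqrt n\to0$ in probability.*

For $m=1$ and classes of sets, (I)$\Leftrightarrow$(III) is contained in [16, Theorem 3]. For $m\ge2$ the point is that a single condition on a subset of $\mathbb R^n$ controls the Hoeffding projections of all orders.

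The method also applies to non-Gaussian limits. Call $f$ *canonical* if its integral in one variable vanishes almost everywhere. For $\mathbf n=(n_1,\dots,n_m)$ let
$$Z_{\mathbf n}(f)=(n_1\cdots n_m)^{-1/2}\sum_{i_1\le n_1,\dots,i_m\le n_m}f(X^1_{i_1},\dots,X^m_{i_m}).$$
To $f$ associate the vector of $\mathbb R^{n_1}$ whose $i$-th coordinate is the contribution to $Z_{\mathbf n}(f)$ of the terms with $i_1=i$. Let $D_{\mathbf n}$ be the set of these vectors. Let $\Gamma(f)=(W^1\otimes\dots\otimes W^m)f$, where the $W^j$ are independent copies of the isonormal process $W$ on $L^2(P)$. We say that $Z_{\mathbf n}$ *converges in mean* if it converges in law in $\ell^\infty(\mathcal F)$, the limit has integrable norm, and $E\|Z_{\mathbf n}\|$ converges to the expectation of that norm.

**Theorem 3.** *Assume that the kernels are canonical. Then $Z_{\mathbf n}$ converges in mean as $\min_jn_j\to\infty$ if and only if the following two conditions hold.*

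(a) *$\Gamma$ has a tight version in $\ell^\infty(\mathcal F)$ with integrable norm.*

(b) *$E\Lambda(D_{\mathbf n})$ is bounded in $\mathbf n$, and tends to zero as $\min_jn_j\to\infty$.*

The proof uses unbalanced sample sizes. We do not characterize the degenerate limit theorem along the diagonal $n_1=\dots=n_m$.

Theorems 2 and 3 are proved in Sect. 5. For slower rates no Gaussian condition is needed. Let $a$ be a concave function on $[0,\infty)$ with $a(0)=0$ and $a(1)=1$, and consider the condition
$$a(t)/t^\beta\ \text{ is nondecreasing.}\tag{$*$}$$

**Theorem 4.** *Assume $(*)$ for some $\beta>1/2$. If one of the three sequences*
$$n\sup_{f\in\mathcal F}|U_nf-P^mf|,\qquad \Lambda(D_n),\qquad H(D_n)$$
*is $o(a(n))$ in probability, then so are the other two.*

When $a(t)=t$ and the kernels are indicators, the obstruction can be described exactly. The case $m=1$ of the next result is due to Talagrand [14], [16, Theorem 22].

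**Theorem 5.** *Let $P$ be nonatomic, and let $\mathcal C$ be a countable class of symmetric measurable subsets of $\Omega^m$. Then $\mathcal C$ fails to be a Glivenko-Cantelli class if and only if there are measurable sets $G_0,G_1\subset\Omega^m$, with $P^m(G_0)<P^m(G_1)$, that have the following property. Almost surely, for each $k$ and each $\sigma\in\{0,1\}^k$, some $C\in\mathcal C$ satisfies*
$$1_C(X^1_{i_1},\dots,X^m_{i_m})=1_{G_{\sigma(i_1)}}(X^1_{i_1},\dots,X^m_{i_m})\qquad\text{for all } i_1,\dots,i_m\le k .$$

Theorems 4 and 5 are proved in Sect. 6. The shattering in Theorem 5 is not adaptive. In Sect. 7 we show that in Theorem 2 it has to be.

## 3. Subsampling Results

In this section $T\subset\mathbb R^n$ is finite and all constants are universal. We first state the results of chaining theory that we use.

An increasing sequence of partitions of $T$ is admissible if the first one is trivial and the $r$-th one has at most $2^{2^r}$ cells. Write $A_r(t)$ for the cell containing $t$, and let
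$$\gamma_2(T)=\inf\max_t\sum_{r\ge0}2^{r/2}\operatorname{diam}_2A_r(t).$$
One obtains an equivalent quantity on replacing the diameters by $\|t-\pi_rt\|_2$, where $\pi_0$ is constant and the map $\pi_r$ takes at most $2^{2^r}$ values. Let
$$b(T)=E\sup_t\sum\varepsilon_it_i,\qquad e(T)=E\sup_t\sum\zeta_it_i,$$
where the $\varepsilon_i$ are independent random signs and the $\zeta_i$ are independent with density $e^{-|x|}/2$. Then
$$H(T)\asymp\inf\max_t\sum_{r\ge0}2^r\operatorname{diam}_\infty A_r(t),\tag{1}$$
$$e(T)\asymp\gamma_2(T)+H(T),\tag{2}$$
$$b(T)\lesssim\gamma_2(T)\lesssim b(T)+H(T).\tag{3}$$
These are theorems of Talagrand; see [18] for (1), [17, 19] for (2), and [19, Chap. 5] for (3). We also use the majorizing measure theorem [19]: $\gamma_2(\mathcal G)\asymp E\sup_{\mathcal G}W$ for finite $\mathcal G\subset L^2(P)$.

By (1), coordinate projections increase $H$ by at most a constant factor, and
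$$H(T+T')\lesssim H(T)+H(T').\tag{4}$$
The *box* of a set is the smallest product of intervals containing it.

**Lemma 6.** (i) $\operatorname{diam}_\infty T\le\Lambda(T)\le3H(T)$.

(ii) *Each nonempty finite set $V\subset\mathbb R^n$ has a centre $c(V)\in\mathbb R^n$ with the following property. Let $\emptyset\ne V'\subset V$, $i\le n$ and $\tau>0$. If $s_i\ge c_i(V)+\tau$ for all $s\in V'$, or if $s_i\le c_i(V)-\tau$ for all $s\in V'$, then $\Lambda(V')\le\Lambda(V)-\tau$.*

*Proof.* (i) Trees with one internal node give the first inequality. For the second, descend a shattered tree by tossing a fair coin. Let $t$ be the point attached to the leaf that is reached, and let $N_\tau$ count the nodes passed whose gap exceeds $2\tau$. At such a node, at most one of the two subtrees has leaves within distance $\tau$ of a given point $s$. By induction on the tree, $E(2^{N_\tau}1_{\{s\in B(t,\tau)\}})\le1$. Integrating in $s$ and using Jensen's inequality gives
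$$E\ln(1/\nu(B(t,\tau)))\ge(\ln2)EN_\tau .$$
Finally, $\int_0^\infty N_\tau\, d\tau$ is at least half the weight of the tree.

(ii) This is a real-valued form of Littlestone's optimal algorithm. Let $c_i$ be the maximum of $\min_{s\in V''}s_i-\Lambda(V)+\Lambda(V'')$ over nonempty $V''\subset V$. The first case is then immediate. In the second, let $V''$ attain the maximum. Coordinate $i$ separates $V'$ from $V''$ by a gap of at least $\tau+\Lambda(V)-\Lambda(V'')$. Joining trees shattered by $V'$ and by $V''$ under a common root gives
$$\Lambda(V)\ge\tau+\Lambda(V)-\Lambda(V'')+\min(\Lambda(V'),\Lambda(V'')).$$
Hence $\Lambda(V')\le\Lambda(V'')-\tau\le\Lambda(V)-\tau$. ∎

Fix $0<p\le1/2$. Let $S$ be a random subset of $\{1,\dots,n\}$ that contains each index independently with probability $p$. Let $T_S$ be the projection of $T$ on $\mathbb R^S$.

**Proposition 7.** $\ H(T)\lesssim EH(T_S)+\sqrt p\,\gamma_2(T)+p^{-2}\Lambda(T)$.

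The plan is to learn a point of $T$ from random coordinates, with increasing precision. By Lemma 6 the errors of the prediction have small $\ell^1$ norm. The following lemma takes care of these errors.

**Lemma 8.** *If $\|t\|_1\le R$ for all $t\in T$, then $H(T)\lesssim EH(T_S)+R\ln(1/p)$.*

*Proof.* Take partitions as in (1), and let $x_r(t)$ be the point nearest to $0$ in the box of $A_r(t)$. Each coordinate of $x_r(t)$ lies between $0$ and the corresponding coordinate of $t$, and moves monotonically to the latter. So the increments $y_r=x_r(t)-x_{r-1}(t)$ satisfy $\sum\|y_r\|_1\le R$ and $\|y_r\|_\infty\le\operatorname{diam}_\infty A_{r-1}(t)$. Since $2^{r/2}\|y\|_2\le\|y\|_1+2^r\|y\|_\infty$, we get $\gamma_2(T)\lesssim R+H(T)$. The same holds for $T_S$, so that $e(T_S)\lesssim R+H(T_S)$ by (2).

Write $\zeta_i$ as its truncation at $\pm\ln(1/p)$ plus a remainder. The remainder vanishes with probability $1-p$, and otherwise has the law of $\zeta_i$. Therefore
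$$H(T)\lesssim e(T)\le R\ln(1/p)+Ee(T_S).\qquad∎$$

*Proof of Proposition 7.* We may assume $\delta=\operatorname{diam}_\infty T>0$. Put
$$\tau_k=2^{-k}\delta,\qquad Q=\delta+EH(T_S)+\sqrt p\,\gamma_2(T).$$
By a code we mean a discrete measure of mass at most one. The length of an element is minus the logarithm of its mass. Lengths add when a second code is chosen according to the element described by a first one.

*Step 1.* We construct points $y^k(t)$, $k\ge1$, not depending on $S$, with $\|t-y^k(t)\|_\infty\le\tau_k$. For each $S$ we also construct codes in which the restriction of $y^k(t)$ to $S$ has length at most $\ell_k(t,S)$, where
$$\sum_k\tau_kE\ell_k(t,S)\lesssim Q\qquad\text{for every }t.\tag{5}$$

Choose maps $\pi_r$ such that $d_r=\|t-\pi_rt\|_2$ satisfies $\sum2^{r/2}d_r\lesssim\gamma_2(T)$. Let $r(k)$ be the least $r$ with $pd_r^2\le2^r\tau_k^2$. If $r(k)=r\ge1$, then $\tau_k<\sqrt p\,2^{-(r-1)/2}d_{r-1}$. Summing geometric series,
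$$\sum_k\tau_k2^{r(k)}\lesssim\delta+\sqrt p\,\gamma_2(T).\tag{6}$$
Let $z=\pi_{r(k)}t$. Define $y^k(t)=z+\tau_kq$, where $q_i$ is $(t_i-z_i)/\tau_k$ rounded to an integer towards zero. We describe its restriction to $S$ in three stages.

First we give $r(k)$ and $z$. This takes length at most $L2^{r(k)}$.

Next we give a point $s\in T_S$ with $|s_i-t_i|\le\tau_k/4$ for $i\in S$. Take a nearly optimal measure $\nu_S$ on $T_S$. Examine the balls of radius $\tau_k/8$ centered in $T_S$ in order of decreasing mass, and keep each one that is disjoint from those already kept. Give the centre of each kept ball the mass of that ball. In this code a suitable $s$ has length at most $\ln(1/\nu_S(B(t|_S,\tau_k/8)))$. The sum of these lengths with weights $\tau_k$ is at most $LH(T_S)$.

Finally we give $q_i$ for $i\in S$. If $|s_i-z_i|<3\tau_k/4$, then $q_i=0$. Otherwise at most two values of $q_i$ are possible, and $|t_i-z_i|\ge\tau_k/2$. The expected number of $i\in S$ satisfying this last inequality is at most $4pd_{r(k)}^2/\tau_k^2\le4\cdot2^{r(k)}$. Together with (6), this proves (5).

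*Step 2.* For $k\ge1$ and $i\le n$ take independent arrival times, uniform on $[0,1]$. Let $S_k(u)$ be the set of $i$ whose $k$-th arrival time is at most $u$. Fix $t$, and define $V_0(p)=T$ and
$$V_k(u)=\{s\in V_{k-1}(p):|s_i-y_i^k(t)|\le\tau_k\text{ for all }i\in S_k(u)\},\qquad0\le u\le p .$$
All these sets contain $t$. Call $i$ bad at $(k,u)$ if $|t_i-c_i(V_k(u))|>3\tau_k$, and let $N_k(u)$ be the number of bad indices.

The constraint attached to $i$ forces $|s_i-t_i|\le2\tau_k$. If $i$ is bad, imposing it lowers $\Lambda(V_k(u))$ by at least $\tau_k$, by Lemma 6. In particular a bad index has not yet arrived. Its rate of arrival is $1/(1-u)\ge1$, so
$$\tau_k\int_0^pEN_k(u)\,du\le E\Lambda(V_{k-1}(p))-E\Lambda(V_k(p)).$$
From now on let $u$ be uniform on $[0,p]$ and independent of the arrival times. Summation over $k$ gives
$$E\sum_k\tau_kN_k(u)\le\Lambda(T)/p.\tag{7}$$

*Step 3.* Let $x^0$ be a fixed point of $T$. Let $x^k(t)$ be the point of $B(x^{k-1}(t),9\tau_k)$ that is nearest to $c(V_k(u))$ in each coordinate. The limit $x(t)$ of these points satisfies $\|x(t)-x^k(t)\|_\infty\le9\tau_k$.

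If $i$ is not bad at any of $(1,u),\dots,(k,u)$, then $x^k_i(t)=c_i(V_k(u))$, by induction on $k$. So $|t_i-x_i(t)|\le24\tau_k$ if $i$ is first bad at $(k,u)$, and $x_i(t)=t_i$ if $i$ is never bad. By (7),
$$E\|t-x(t)\|_1\le24\Lambda(T)/p.$$

Let $\omega$ denote $u$ and the arrival times. Let $T^\omega$ be the set of $t\in T$ for which
$$\sum_k\tau_k\ell_k(t,S_k(p))\le LQ,\qquad\|t-x(t)\|_1\le96\Lambda(T)/p .$$
For suitable $L$, each $t$ belongs to $T^\omega$ with probability at least $1/2$. Fix $\omega$, and put
$$T'=\{x(t):t\in T^\omega\},\qquad T''=\{t-x(t):t\in T^\omega\}.$$

The point $x^k(t)$ is determined by the restrictions of $y^j(t)$ to $S_j(p)$ for $j\le k$. It can thus be coded with length at most $\sum_{j\le k}\ell_j(t,S_j(p))$. Move the mass of each such point to a point of $T'$ within distance $9\tau_k$, and mix the resulting measures with weights $2^{-k}$. Since $\operatorname{diam}_\infty T'\le18\delta$, this shows that $H(T')\lesssim Q$.

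As $T''\subset T-T'$, (4) gives $EH(T''_S)\lesssim Q$, the expectation being over $S$ only. Lemma 8 applied to $T''$, and (4) again, now give
$$H(T^\omega)\lesssim Q+p^{-2}\Lambda(T).$$

*Step 4.* Let $\nu_\omega$ be a nearly optimal measure on $T^\omega$, or any probability on $T$ if that set is empty. Let $\nu=E\nu_\omega$. By Jensen's inequality,
$$\ln\frac1{\nu(B(t,\tau))}\le\ln2+E\Big(\ln\frac1{\nu_\omega(B(t,\tau))}\,\Big|\,t\in T^\omega\Big).$$
Integrate over $0\le\tau\le\delta$, and recall that $\delta\le\Lambda(T)$. ∎

The next result says that, when $H$ is small, Bernoulli averages grow no faster than the square root of the number of coordinates.

**Proposition 9.** $\ \sqrt p\,b(T)\lesssim Eb(T_S)+H(T)$.

*Proof.* By (3) it suffices to show that $\sqrt p\,\gamma_2(T)\lesssim E\gamma_2(T_S)+H(T)$. Take admissible partitions that are optimal within a constant both for $\gamma_2(T)$ and in (1). Choose a point $\pi_rt$ in each cell $A_r(t)$.

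Let $\|x\|_S$ be the Euclidean norm of the restriction of $x$ to $S$. By Bernstein's inequality and a union bound, the following holds with probability at least $3/4$. For every $r$ and every difference $x$ of two points of $\bigcup_{q\le r}\pi_q(T)$,
$$\sqrt p\,\|x\|_2\lesssim\|x\|_S+2^{r/2}\|x\|_\infty,\qquad\|x\|_S\lesssim\sqrt p\,\|x\|_2+2^{r/2}\|x\|_\infty.\tag{8}$$
Fix such an $S$ for which also $\gamma_2(T_S)\le2E\gamma_2(T_S)$. Put
$$\Delta_r(t)=\sum_{q\ge r}\big(\sqrt p\operatorname{diam}_2A_q(t)+2^{q/2}\operatorname{diam}_\infty A_q(t)\big).$$
Then $\sum_r2^{r/2}\Delta_r(t)\lesssim\sqrt p\,\gamma_2(T)+H(T)$. By the second half of (8),
$$\sqrt p\,\|t-\pi_rt\|_2+\|t-\pi_rt\|_S\lesssim\Delta_r(t).$$

Let $A'_r(t)$ be the cells of a nearly optimal sequence for $\gamma_2(T_S)$, and let $j\geq1$ be an integer. In each set $A_r(t)\cap A'_r(t)$ choose a point $\pi_r't$ where $\Delta_{r+j}$ is minimal. Apply the first half of (8) to $\pi_{r+j}t-\pi_{r+j}\pi'_rt$. This gives
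$$\sqrt p\,\|t-\pi'_rt\|_2\lesssim\operatorname{diam}_SA'_r(t)+2^{(r+j)/2}\operatorname{diam}_\infty A_r(t)+\Delta_{r+j}(t).$$
The map $\pi'_0$ is constant, and $\pi'_r$ takes at most $2^{2^{r+1}}$ values. Summing with weights $2^{r/2}$,
$$\sqrt p\,\gamma_2(T)\le L\big(\gamma_2(T_S)+2^{j/2}H(T)+2^{-j/2}\sqrt p\,\gamma_2(T)\big).$$
Choose $j$ with $L2^{-j/2}\le1/2$. ∎

We turn to random coordinates. Let $\mathcal G\subset L^2(P)$ be a finite class containing $0$. For independent samples $(X_i)$ and $(X'_i)$ put
$$R_n(\mathcal G)=E\sup_{g\in\mathcal G}\Big|\sum_{i\le n}(g(X_i)-g(X_i'))\Big|,\qquad H_n(\mathcal G)=EH\big(\{(g(X_i))_{i\le n}:g\in\mathcal G\}\big).$$

**Proposition 10.** (a) *For integers $K\ge2$ and $l\geq1$, we have $R_{Kl}(\mathcal G)\le L\sqrt K\,R_l(\mathcal G)+L_KH_l(\mathcal G)$, where $L_K$ depends only on $K$.*

(b) $R_n(\mathcal G)\lesssim\sqrt n\,E\sup_{\mathcal G}W+H_n(\mathcal G)$.

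*Proof.* (a) Apply Proposition 9, with $p=1/K$, to $T=\{(g(X_i)-g(X_i'))_{i\le Kl}:g\in\mathcal G\}$. Since $0\in T$, we have $R_{Kl}\le2Eb(T)$. Since $R_n$ is nondecreasing and subadditive in $n$,
$$Eb(T_S)\le E\lceil\operatorname{card}S/l\rceil\, R_l\le2R_l.$$
By (4), $EH(T)\le L_KH_l$.

(b) Draw $n$ pairs of independent points, and obtain $(X_i,X_i')$ by ordering the $i$-th pair at random. View $\mathcal G$ as a set $T\subset\mathbb R^{2n}$, and choose partitions as in (1) before the pairs are ordered. Choose also nonrandom maps $\pi_r:\mathcal G\to\mathcal G$, taking at most $2^{2^r}$ values, with $\pi_0=0$ and
$$\sum_r2^{r/2}\|g-\pi_rg\|_{L^2(P)}\lesssim E\sup_{\mathcal G}W.$$

Let $x_r(g)$ be the point nearest to $\pi_rg$ in the box of $A_r(g)$. Then $x_0(g)=0$, $x_r(g)=g$ for large $r$, and $|g-x_r(g)|\le|g-\pi_rg|$ in each coordinate. The increment $x_r(g)-x_{r-1}(g)$ takes at most $2^{2^{r+2}}$ values, and its supremum norm is at most $\operatorname{diam}_\infty A_{r-1}(g)$.

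Write $\|y\|'=(\sum y(X_i')^2)^{1/2}$. Fix the pairs, a vector $y$ and $\lambda\ge1$. By the inequalities of Hoeffding and Bernstein, with probability at least $1-3e^{-\lambda}$,
$$\Big|\sum(y(X_i)-y(X_i'))\Big|\lesssim\sqrt\lambda\,\|y\|_2\lesssim\sqrt\lambda\,\|y\|'+\lambda\|y\|_\infty .$$
A union bound over the increments yields a random variable $\xi$, whose second moment given the pairs is at most $L$, such that for all $g$
$$\Big|\sum(g(X_i)-g(X'_i))\Big|\le\xi\Big(H(T)+\sum_r2^{r/2}\|g-\pi_rg\|'\Big).\tag{9}$$

Take for $g$ a maximizer of $|\sum(g(X_i)-Pg)|$. It is independent of $(X'_i)$. Hence the left side of (9) has expectation at least $R_n/2$, and the last sum in (9) has $L^2$ norm at most $L\sqrt n\,E\sup_{\mathcal G}W$. Since $EH(T)\lesssim H_n$, the Cauchy-Schwarz inequality finishes the proof. ∎

## 4. Degree Sets

Subtracting a fixed member of $\mathcal F$ from every kernel changes neither the hypotheses nor the conclusions of Theorems 2 to 4. We therefore assume that $0\in\mathcal F$ and $P^mF^2\le1$. The quantities $b$, $e$, $\Lambda$ and $H$ are suprema over finite subsets, so inequalities between them extend to countable sets.

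We repeatedly use Jensen's inequality in the following form. The expected supremum over $\mathcal F$ of a product of independent random measures does not increase when a factor is replaced by a conditional expectation. For instance, we may replace $P^j_k$ by $P_n^j$ with $n\ge k$, or by $P$.

We also use de la Peña's decoupling theorem [4, Theorem 3.1.1]. For a symmetric integrable kernel with values in a Banach space, consider its sum over the $m$-tuples of distinct indices. The expected norm of this sum changes by at most a factor $L$ when the $j$-th argument is taken from the $j$-th sample.

Put
$$s_n=Eb(D_n),\qquad h_n=EH(D_n),\qquad u_n=nE\sup_f|U_nf-P^mf|,$$
$$v_n=nE\sup_f|P_n^1f_n-P^mf|,\qquad w_n=nE\sup_f|(P^1_n-P)f_n| .$$
The tuples with a repeated index form a fraction $O(1/n)$ of all tuples, so decoupling gives $u_n+1\asymp v_n+1$. Replacing the $P_n^j$ by $P$ one at a time gives $v_n\le mw_n$. Jensen's inequality gives $E\sup_f|Pf_n-P^mf|\le v_n/n$, and hence $w_n\le2v_n$. Symmetrization in the first sample gives
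$$w_n\le4s_n,\qquad s_n\le2w_n+\sqrt n\,E\sup_f|Pf_n|.$$
Consequently
$$u_n+v_n\lesssim s_n+1,\qquad s_n\le2w_n+\sqrt n,\qquad s_n\lesssim u_n+1+\sqrt n\sup_f|P^mf|.\tag{10}$$

Resampling one observation changes $e(D_n)$, or $n\sup_f|U_nf-P^mf|$, by at most $L$ times an average of values of $F$. By the Efron-Stein inequality,
$$\operatorname{Var}e(D_n)\lesssim n,\qquad\operatorname{Var}\big(n\sup_f|U_nf-P^mf|\big)\lesssim n.\tag{11}$$

The next lemma is a form of the usual multiplier inequality [5, 20]. In it we allow $0<p\le1$.

**Lemma 11.** *Assume $(*)$ for some $\beta\ge1/2$. Let $T\subset\mathbb R^n$ be a random set whose law is invariant under permutations of the coordinates. Let $M,C\geq0$, and suppose that $Eb(T_{\{1,\dots,k\}})\le Ma(k)+C$ for $1\le k\le n$. Then*
$$Ee(T_S)\le2Mp^\beta a(n)+C(1+\ln n).$$

*Proof.* Write $|\zeta_i|=\int_0^\infty1_{\{|\zeta_i|>u\}}du$. The number $N$ of $i\in S$ with $|\zeta_i|>u$ has mean $npe^{-u}$. Concavity and $(*)$ give $Ea(N)\le p^\beta e^{-\beta u}a(n)$. The probability that $N\ge1$ is at most $\min(1,ne^{-u})$. Integrate in $u$. ∎

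By Jensen's inequality, the expected Bernoulli average of the first $k$ coordinates of $D_n$ is at most $s_k$. Bounds on $(s_k)$ can therefore be used in Lemma 11.

To prove sufficiency we work with finite subclasses of $\mathcal F$ containing $0$. For such a subclass the number
$$M=\max\big(1,\ \sup_k s_k/a(k)\big)$$
is finite. The symbol $\theta_n$ denotes a sequence that tends to zero and does not depend on the subclass. It may change from line to line.

**Lemma 12.** *Assume $(*)$ for some $\beta\ge1/2$, and assume that $\Lambda(D_n)=o(a(n))$ in probability for the class $\mathcal F$. Then every finite subclass containing $0$ satisfies $h_n\le\theta_nMa(n)$.*

*Proof.* By Lemma 11 and (11), the $L^2$ norm of $e(D_n)$ is at most $LMa(n)$. By Lemma 6 and (2) the same is true of $\Lambda(D_n)$. As $\Lambda$ is monotone, the hypothesis and the Cauchy-Schwarz inequality give $E\Lambda(D_n)\le\theta_nMa(n)$. Proposition 7, (2) and Lemma 11 then give
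$$h_n\lesssim(\sqrt p+p^{-2}\theta_n)Ma(n).$$
Let $p$ tend to zero slowly with $n$. ∎

## 5. Donsker Classes

In Theorem 2, the implication (III)$\Rightarrow$(II) follows from Lemma 6.

*Proof that* (I)$\Rightarrow$(III). By Hoeffding's CLT the limit is Gaussian, with covariance $m^2\operatorname{Cov}(f_\infty,g_\infty)$. It is tight, so $\mathcal F_\infty$ is pregaussian.

By (11), the variables $\sqrt n\sup_f|U_nf-P^mf|$ are bounded in $L^2$. Let $\eta>0$. Asymptotic tightness [20, Theorem 1.5.6] then provides a map $\pi:\mathcal F\to\mathcal F$ with finite range, constant on the cells of a finite partition and fixing one point of each, such that the class $\mathcal F'=\{f-\pi f\}$ satisfies
$$\limsup_n u_n(\mathcal F')/\sqrt n\le\eta,\qquad\sup_{\mathcal F'}|P^mf|\le\eta .$$
By (10), $s_k(\mathcal F')\le L\eta\sqrt k+C$ for some $C$ and all $k$. Lemma 11 and (2) give $\limsup h_n(\mathcal F')/\sqrt n\lesssim\eta$.

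For the finite class $\pi\mathcal F$, the uniform measure shows that $H(D_n)$ is at most a constant times $\max_{i\le n}F_n(X^1_i)$. This has expectation $o(\sqrt n)$, because the variables $F_n(X_1^1)^2$ are uniformly integrable. By (4), $\limsup h_n/\sqrt n\lesssim\eta$. ∎

*Proof that* (II)$\Rightarrow$(I). Take $a(t)=\sqrt t$. In Steps 1 to 3 we replace $\mathcal F$ by a finite subclass containing $0$. Thus $h_n\le\theta_nM\sqrt n$, by Lemma 12.

*Step 1.* We bound the terms of order at least two. If $m=1$ there are none, and we set $\rho_n=0$. Otherwise let $\tilde P^j_k$ be independent copies of the $P_k^j$, and put
$$\rho(k,l,n)=E\sup_f\big|\big((P^1_k-\tilde P^1_k)\otimes(P^2_l-\tilde P^2_l)\otimes P_n^3\otimes\dots\otimes P^m_n\big)f\big|.$$
This is symmetric in $k$ and $l$, and nonincreasing in each argument. Let $\rho_n=\rho(n,n,n)$.

Let $n=Kl$ and $k\in\{l,n\}$. Condition on the samples of index $j\ge2$, and apply Proposition 10(a) to the functions
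$$x\mapsto\big(\delta_x\otimes(P_k^2-\tilde P_k^2)\otimes P_n^3\otimes\dots\otimes P^m_n\big)f .$$
Cut the samples into blocks of size $l$. The trace of this class on $X_1^1,\dots,X^1_l$ is then contained in a sum of at most $2K^{m-1}$ sets. Each of them is a copy in law of $D_l$, multiplied by a scalar of modulus at most one. Using (4), and allowing $L_K$ to depend on $m$, we obtain
$$\rho(n,k,n)\le LK^{-1/2}\rho(l,k,n)+L_Kh_l/l .$$
Use this with $k=n$, exchange the first two arguments, and use it with $k=l$. The result is
$$\rho_{Kl}\le LK^{-1}\rho_l+L_Kh_l/l .$$

We have gained a factor $K^{-1/2}$ twice, and the normalization uses up only one of the two. Fix $K$ with $LK^{-1/2}\le1/2$. The numbers $x_j=K^{j/2}\rho_{K^j}$ satisfy $x_0\le4$ and $x_{j+1}\le x_j/2+\theta_jM$. Since $\rho_n$ is nonincreasing,
$$\sqrt n\,\rho_n\le\theta_nM.\tag{12}$$

*Step 2.* We show that
$$H_n(\mathcal F_\infty)\le\theta_nM\sqrt n.\tag{13}$$
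Replacing $P_n^2,\dots,P_n^m$ by $P$ one at a time and using Jensen's inequality, we get for $k\le n$
$$E\sup_f|(P^1_k-P)(f_n-f_\infty)|\le(m-1)\rho_k.\tag{14}$$
Let $T=\{((f_n-f_\infty)(X^1_i))_{i\le n}:f\in\mathcal F\}$. By symmetrization, (10) and (12),
$$Eb(T_{\{1,\dots,k\}})\le2(m-1)k\rho_k+\sqrt k\,v_n/n\le M(\theta_k\sqrt k+L).$$
For each $\eta>0$ this is at most $M(\eta\sqrt k+C_\eta)$, where $C_\eta$ does not depend on the subclass. Lemma 11 and (2) give $EH(T)\le\theta_nM\sqrt n$. The trace of $\mathcal F_\infty$ on $X^1_1,\dots,X^1_n$ lies in $D_n-T$, so (13) follows from (4).

*Step 3.* By (14), $w_n\le R_n(\mathcal F_\infty)+(m-1)n\rho_n$. Proposition 10(b), with (10), (12) and (13), gives
$$s_n/\sqrt n\le L\big(1+E\sup_{\mathcal F_\infty}W\big)+\theta_nM .$$
The first term on the right is bounded independently of the subclass, by the pregaussian hypothesis and the boundedness of the means. Choose $n_0$ such that $\theta_n\le1/2$ for $n\ge n_0$. For $n<n_0$ use $s_n\le n$. It follows that $M$ is bounded independently of the subclass. Hence, for the whole class,
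$$\sqrt n\,\rho_n\to0,\qquad H_n(\mathcal F_\infty)/\sqrt n\to0 .$$

*Step 4.* Let $\mathcal G_\delta$ be the set of differences of two elements of $\mathcal F_\infty$ at distance at most $\delta$ in $L^2(P)$. By Proposition 10(b) and (4),
$$\limsup_nR_n(\mathcal G_\delta)/\sqrt n\lesssim E\sup_{\mathcal G_\delta}W .$$
The class $\mathcal F_\infty$ is pregaussian and has bounded means. So it is totally bounded in $L^2(P)$, and the right side tends to zero with $\delta$. By the equicontinuity criterion, the empirical process indexed by $\mathcal F_\infty$ converges in law.

Finally let
$$f^\sharp(x_1,\dots,x_m)=f(x_1,\dots,x_m)-P^mf-\sum_j(f_\infty(x_j)-P^mf).$$
Write $P^j_n=P+(P_n^j-P)$ and expand. Then $(P^1_n\otimes\dots\otimes P_n^m)f^\sharp$ is the sum of those terms of $(P^1_n\otimes\dots\otimes P_n^m)f$ that contain at least two factors $P_n^j-P$. By Jensen's inequality each has expected supremum at most $2^m\rho_n$. Decoupling gives
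$$E\sup_f|U_nf^\sharp|\lesssim\rho_n+1/n=o(n^{-1/2}).$$
So $\sqrt n(U_n-P^m)f$ differs from $m\sqrt n(P_n-P)f_\infty$ by a uniformly negligible amount, where $P_n$ is the empirical measure of the observations. This proves Theorem 2. ∎

*Proof of Theorem 3.* For canonical $f$, symmetric or not, $EZ_{\mathbf n}(f)^2=P^mf^2$. Such an $f$ can be approximated in $L^2$ by sums of products of bounded centered functions of one variable. It follows that the finite-dimensional laws of $Z_{\mathbf n}$ converge to those of $\Gamma$, together with their first moments. The same approximation, with a fourth moment bound for the products, shows that the largest coordinate in modulus of the vector associated with a fixed $f$ tends to zero in $L^2$.

Put $A(\mathbf n)=E\|Z_{\mathbf n}\|$. This is symmetric in the $n_j$, and $(n_1\cdots n_m)^{1/2}A(\mathbf n)$ is nondecreasing in each of them. By symmetrization,
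$$Eb\big((D_{\mathbf n})_{\{1,\dots,k\}}\big)\le2\sqrt{k/n_1}\,A(k,n_2,\dots,n_m).\tag{15}$$
Under (a), for each $\eta>0$ there is a map $\pi$ as above such that $\mathcal F'=\{f-\pi f\}$ satisfies $E\sup_{\mathcal F'}|\Gamma|<\eta$.

Suppose that $Z_{\mathbf n}$ converges in mean. Then (a) holds, and the monotonicity just noted shows that $A$ is bounded. By (15) and Lemma 11, $Ee(D_{\mathbf n})$ is bounded, and hence so is $E\Lambda(D_{\mathbf n})$. The norms are asymptotically uniformly integrable, so for the class $\mathcal F'$ we have $A(\mathbf n)\le\eta$ once $\min n_j$ exceeds some $n_0$. For this class and these $\mathbf n$, the right side of (15) is at most $2\eta\sqrt{(k+n_0)/n_1}$. Lemma 11 gives $\limsup Ee(D_{\mathbf n}(\mathcal F'))\lesssim\eta$. For the finite class $\pi\mathcal F$ we have $EH(D_{\mathbf n})\to0$. Now (2), (4) and Lemma 6 give (b).

Conversely, assume (a) and (b). Let $\kappa(n)$ and $\lambda(n)$ be the suprema of $EH(D_{\mathbf n})$ and $E\Lambda(D_{\mathbf n})$ over $\min n_j\ge n$. Consider first a finite class containing $0$. Apply Proposition 10(b) to the first sample, conditionally on the others. By the finite-dimensional CLT and Fatou's lemma, for $\min n_j\ge n$,
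$$A(\mathbf n)\lesssim\liminf_{N\to\infty}A(N,n_2,\dots,n_m)+\kappa(n).$$
Repeating this in each variable gives
$$A(\mathbf n)\lesssim E\|\Gamma\|+\kappa(n).\tag{16}$$
Let $M=\sup_{\mathbf n}A(\mathbf n)$, which is finite. By (15), Lemma 11 and Proposition 7,
$$\kappa(n)\lesssim\sqrt p\,M+p^{-2}\lambda(n).\tag{17}$$
Taking $n=1$ and $p$ small in (16) and (17), we get $M\lesssim E\|\Gamma\|+\lambda(1)$.

These three inequalities extend to countable classes by monotone convergence. So $M<\infty$ for $\mathcal F$, and then $\kappa(n)\to0$ by (17). Apply (16) to $\mathcal F'$, and use (4). This yields $\limsup E\sup_{\mathcal F'}|Z_{\mathbf n}|\lesssim\eta$. Together with finite-dimensional convergence, it proves convergence in mean. ∎

## 6. Glivenko-Cantelli Classes

*Proof of Theorem 4.* Note that $\sqrt n=o(a(n))$. If the first sequence is $o(a(n))$ in probability, then $u_n=o(a(n))$ by (11). Hence $s_n=o(a(n))$ by (10), and $h_n=o(a(n))$ by Lemma 11 and (2). The condition on $H$ implies the condition on $\Lambda$, by Lemma 6.

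Assume now the condition on $\Lambda$, and take a finite subclass containing $0$. We have
$$Eb((D_n)_S)\le M\,Ea(\operatorname{card}S)\le Mp^\beta a(n).$$
Proposition 9 and Lemma 12 give
$$s_n\lesssim(p^{\beta-1/2}+p^{-1/2}\theta_n)Ma(n).$$
Since $\beta>1/2$, letting $p\to0$ slowly gives $s_n\le\theta_nMa(n)$. As in Step 3 of Sect. 5, $M$ is bounded independently of the subclass. So $s_n=o(a(n))$ for $\mathcal F$, and $u_n=o(a(n))$ by (10). ∎

The sequence $\sup_f|U_nf-P^mf|$ is a reverse submartingale. In the LLN, convergence in probability and almost sure convergence are therefore equivalent.

*Proof of Theorem 5.* Suppose that $G_0$ and $G_1$ exist, and let $d^0,d^1\in\mathbb R^n$ be their degree vectors. Almost surely $D_n$ contains every vector $(d_i^{\sigma(i)})_{i\le n}$. Thus $\Lambda(D_n)\ge\sum_i|d^1_i-d_i^0|$. Since $n^{-1}\sum_i(d_i^1-d_i^0)$ tends in probability to $P^m(G_1)-P^m(G_0)>0$, the LLN fails by Theorem 4.

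Suppose conversely that the LLN fails. The sets of $\mathcal C$ are measurable for the $m$-th power of a countably generated $\sigma$-algebra on which $P$ is nonatomic. We may therefore assume that $\Omega=\{0,1\}^{\mathbb N}$. Write $\mathbf i=(i_1,\dots,i_m)$ and $X_{\mathbf i}=(X^1_{i_1},\dots,X^m_{i_m})$. By a trace we mean an array $(1_C(X_{\mathbf i}))$, with $C\in\mathcal C$, indexed by some $\{1,\dots,k\}^m$.

*Step 1.* We construct an infinite array all of whose finite parts are traces. By (10), there is $\delta>0$ with $s_n\ge\delta n$ for infinitely many $n$. For such $n$ choose $(Y_{\mathbf i})$ uniformly among the traces on $\{1,\dots,n\}^m$ that maximize $\sum_{\mathbf i}\varepsilon_{i_1}Y_{\mathbf i}$. The joint law of $X$, $\varepsilon$ and $Y$ is invariant under separate permutations of the $m$ indices, and $E\varepsilon_1Y_{1\dots1}\ge\delta$.

For each $k$ and each array of zeros and ones indexed by $\{1,\dots,k\}^m$, consider the probability that $Y$ extends this array, given the $X^j_i$ and $\varepsilon_i$ with $i\le k$. Along a subsequence all these conditional probabilities converge weakly in $L^2$. The limits are consistent, and each vanishes where its array is not a trace. They define an infinite separately exchangeable array $(X_{\mathbf i},\varepsilon_{i_1},Y_{\mathbf i})$. It satisfies $E\varepsilon_1Y_{1\dots1}\ge\delta$, and almost surely the finite parts of $Y$ are traces.

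*Step 2.* By the Aldous-Hoover theorem [7, Chap. 7], this array is a mixture of arrays of the following form. There are independent uniform variables $\xi_{J,\mathbf i|_J}$, for $\emptyset\ne J\subset\{1,\dots,m\}$, and the entry of index $\mathbf i$ is a fixed measurable function of $(\xi_{J,\mathbf i|_J})_J$.

In almost every component of the mixture the finite parts of $Y$ are traces. By the ordinary LLN, in almost every component the law of $(X,\varepsilon)$ is also unchanged. Fix such a component with $E\varepsilon_1Y_{1\dots1}>0$. In it $X_i^j$ is a function of $\xi_{\{j\},i}$ alone, and $\varepsilon_i$ is a function of $\xi_{\{1\},i}$ alone, since they do not depend on the other indices.

Represent $\xi_{\{j\},i}$ as a function of $X^j_i$ and of an independent uniform variable, and rename the latter $\xi_{\{j\},i}$. We obtain
$$Y_{\mathbf i}=\Phi\big(X_{\mathbf i},(\xi_{J,\mathbf i|_J})_J\big),$$
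with $\xi$ independent of $X$. Put
$$\varphi(x,u)=E(Y_{1\dots1}\mid X^1_1=x,\ \xi_{\{1\},1}=u).$$
We have $E\varepsilon_1\varphi(X_1^1,\xi_{\{1\},1})>0$ and $E(\varepsilon_1\mid X_1^1)=0$. Hence $\varphi$ is not almost everywhere a function of $x$ alone.

*Step 3.* We replace the variables $\xi$ by functions of the sample points. (Independent edge variables are removed from a random graph in a related spirit in [11].) Define a random function $\psi_J:\Omega^J\to[0,1]$ as follows. For each $l$, partition $\Omega^J$ according to the first $l$ digits of the coordinates, and attach an independent fair bit to each cell. The $l$-th binary digit of $\psi_J(x)$ is the bit of the $l$-th cell containing $x$.

Each $\psi_J(x)$ is uniform. Finitely many distinct points lie in distinct cells for all large $l$, so the values of $\psi_J$ at these points have an absolutely continuous joint law.

Take the $\psi_J$ independent, with two independent copies $\psi^0,\psi^1$ when $J=\{1\}$. For $\sigma=0,1$ let
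$$G_\sigma=\big\{x\in\Omega^m:\Phi\big(x,\psi^\sigma(x_1),(\psi_J(x|_J))_{J\ne\{1\}}\big)=1\big\}.$$
Fix $k$. For almost every sample the points are distinct, and the values of $\xi$ for which the first $k^m$ entries of $Y$ do not form a trace make up a Lebesgue null set. By absolute continuity and Fubini's theorem, almost every choice of the functions $\psi$ gives sets $G_0,G_1$ with the required trace property.

Let $g_\sigma(x)=(\delta_x\otimes P^{m-1})(G_\sigma)$. Its expectation given $\psi^0$ and $\psi^1$ is $\varphi(x,\psi^\sigma(x))$. Therefore
$$E\int|g_1-g_0|\,dP\ge\iiint|\varphi(x,u)-\varphi(x,u')|\,du\,du'\,dP(x)>0 .$$
Fix a choice with the trace property and with $\int|g_1-g_0|\,dP>0$. Exchange the sections of $G_0$ and $G_1$ above the set $\{g_0>g_1\}$. This preserves the trace property, and afterwards $P^m(G_0)<P^m(G_1)$. ∎

## 7. An Example

Say that $T$ shatters a set $I$ of coordinates at the levels $\alpha_i<\alpha'_i$ if every choice of inequalities $t_i\le\alpha_i$ or $t_i\ge\alpha_i'$, $i\in I$, is realized in $T$. Let $\Lambda_0(T)$ be the supremum of the corresponding sums $\sum_{i\in I}(\alpha'_i-\alpha_i)$. For $m=1$ and classes of sets, [16] shows that $\Lambda_0$ can replace $\Lambda$ in Theorem 2. This is no longer so for graphs.

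**Proposition 13.** *There are a probability space and a countable class of symmetric subsets of $\Omega^2$ that is not a Donsker class, although its first projections are pregaussian and $\Lambda_0(D_n)/\sqrt n\to0$ in probability.*

*Proof. Step 1.* Fix an integer $K\ge5$. We arrange disjoint blocks of points in $K$ levels, with one block at level $1$. Suppose there are $J_k$ blocks at level $k$. Put $d_k=100KJ_k$, and give each of these blocks $Kd_k$ points. If $k<K$, then for each block of level $k$ and each of its subsets with at most $d_k$ points we create a child block at level $k+1$. Note that $\sum J_k/d_k=1/100$.

Let $\mathcal T$ consist of the functions $\sum_kd_k^{-1}1_{S_k}$, where $\operatorname{card}S_k\le d_k$, the set $S_1$ lies in the first block, and $S_{k+1}$ lies in the child of $S_k$. Give every point mass $w$. There are at most $J_k(eK)^{d_k}$ choices for $S_k$, so
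$$E\sup_{\mathcal T}W\lesssim K\sqrt{w\ln K}.\tag{18}$$

If a function of $\mathcal T$ is positive at a point of level $k$, this determines its values on all the other blocks of level at most $k$. A shattered set therefore lies in a single block, and it has at most $d_k$ points if that block has level $k$. The number of the first $n$ observations falling in such a block has mean $Kd_knw$, and no larger variance. Bounding the largest deviation by the square root of the sum of the squared deviations, we find for the trace of $\mathcal T$ on the sample
$$E\Lambda_0\le\min\big(1,\ Knw+\sqrt{Knw}\big)\le2\sqrt{Knw}.\tag{19}$$

Suppose now that $Knw=1$. The number of occupied points of a block of level $k$ has mean between $d_k/2$ and $d_k$, and variance at most $d_k$. Divide its deviation from the mean by $d_k$. The maximum of these ratios over all blocks has expectation at most $1/10$. Choose each $S_k$ as large as possible among the occupied points. Since $nPg\le1$ on $\mathcal T$, we obtain
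$$E\sup_{g\in\mathcal T}\sum_{i\le n}(g(X_i)-Pg)\ge2K/5-1\ge K/5.\tag{20}$$

*Step 2.* Take $R$ disjoint copies of this construction, with $w=R^{-2}K^{-3}$. Let $\mathcal G_K$ consist of the sums of one function from each copy. The total mass used tends to zero as $R\to\infty$. We can thus place the classes $\mathcal G_K$, for $K=4^j$ and $j\ge2$, on disjoint parts of a countable set $A$ of mass $1/2$. Let $\mathcal G$ be their union. Its members take values in $[0,1]$.

By (18), $E\sup_{\mathcal G_K}W\lesssim\sqrt{\ln K/K}$. These numbers are summable and each $\mathcal G_K$ is finite, so $\mathcal G$ is pregaussian. By (19), the contribution of $\mathcal G_K$ to $E\Lambda_0/\sqrt n$ is at most $2/K$, and for fixed $K$ it tends to zero. Hence $E\Lambda_0=o(\sqrt n)$ for the trace of $\mathcal G$.

By (20), at $n=(RK)^2$ the empirical process has expected supremum at least $1/5$ on $\mathcal G_K$. The $L^2$ norms in $\mathcal G_K$ tend to zero with $1/K$. This contradicts asymptotic equicontinuity in mean, which holds for every uniformly bounded Donsker class. So $\mathcal G$ is not a Donsker class.

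*Step 3.* Let $\Omega$ be the disjoint union of $A$ and $[0,1]$, the latter carrying half of Lebesgue measure. To $g\in\mathcal G$ associate the graph that joins $x\in A$ to $y\in[0,1]$ when $y<g(x)$.

The first projection of this graph equals $g/2$ on $A$, and is nonincreasing on $[0,1]$. Uniformly bounded monotone functions form a Donsker class. The first projections are therefore pregaussian but do not form a Donsker class. By Theorem 2 and Step 4 of its proof, the class of graphs is not a Donsker class.

It remains to bound $\Lambda_0(D_n)$. On the sample points in $[0,1]$ the degrees are monotone. So the intervals $(\alpha_i,\alpha_i')$ of a shattered set are disjoint there, and their total length is at most $1$. At a point $x\in A$ the functions of $\mathcal G$ take at most one nonzero value $t_x$, and the degree is either $0$ or $P_n^2([0,t_x))$. Hence $\Lambda_0(D_n)-1$ is at most $\sup_{0<t\le 1}P^2_n([0,t))/t$ times the value of $\Lambda_0$ for the trace of $\mathcal G$. The first factor is bounded in probability, by the maximal inequality for reverse martingales. The second is $o(\sqrt n)$ in probability. ∎
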